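# Equilibrium Selection by Fast Dynamics in Infinite-Horizon Linear-Quadratic Descriptor Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we ask which feedback Nash equilibria of an index-1 linear-quadratic descriptor game are limits of equilibria of games in which fast dynamics enforce the algebraic constraints. Every such limit solves a system of coupled generalized Riccati equations. Our main result is the converse: for distinct players without cross control weights, every regular solution is the limit for some fast dynamics. If the players enter the constraints through rank-one or independent channels, these dynamics can be chosen stable exactly when one determinant is positive. With two constraints, the limiting costs can already fill an unbounded interval. With one constraint, nonnegative weights and moderate cross weights, all stable fast dynamics, of any order, select the same regular equilibria. We derive the consequences for the inverse problem and illustrate the results with closed-form examples.

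**Index Terms—** Game theory; descriptor systems; feedback Nash equilibrium; singular perturbations; inverse differential games

## I. Introduction

Descriptor models describe agents who interact through algebraic constraints as well as differential equations. Feedback Nash equilibria (FBNE) of linear-quadratic descriptor differential games (LQDDGs) were studied in [1], [2] by eliminating the algebraic variables. Kumar and Reddy [3] used this reduction to extend the inverse theory of [4] to LQDDGs. They argued that a descriptor model separates physical constraints from preferences, at the price of reduced identifiability.

An algebraic constraint usually idealizes fast dynamics that nobody has modeled, such as those of the steering column in [3]. In games this idealization is delicate. Gardner and Cruz [5] showed that the equilibrium of a singularly perturbed game need not converge to that of the reduced game, and computed the limit from a fast game and a modified slow game. Khalil and Kokotović [6] traced the discrepancy to feedback on the fast variables. Generalized Riccati equations were later used to analyze such limits, for one player in [7] and for games in [8]. Descriptor games are also known to have equilibria with no apparent state-space counterpart [9].

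The perturbation results all take the fast dynamics as given. A user of a descriptor model does not know them, and needs the set of limits over *all* fast dynamics consistent with the model. This set is what the model predicts, and it determines what can be inferred about costs. To the best of our knowledge, it has not been characterized.

We make three contributions.

1. **The set of limits.** Every limit solves coupled generalized Riccati equations (Theorem III.3). For distinct players without cross control weights, we prove that there is no other restriction on regular profiles (Theorem III.7). For rank-one or independent channels, requiring stable fast dynamics adds exactly one determinant inequality. The proof builds the fast dynamics as a cascade of time scales, chosen by solving a nonholonomic steering problem.
2. **One constraint.** Under sign conditions and a spectral radius condition on the weights, all stable fast dynamics select the same regular equilibria (Theorem III.9). These can differ from the solutions of the reduced equations used in [3].
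3. **The inverse problem.** When each channel is injective, being a limit imposes $m_i(m_i+1)/2$ additional linear equations on the cost of a player with $m_i$ inputs (Corollary III.10). For one constraint and scalar inputs, this removes the loss of identifiability found in [3].

Section II formulates the problem, and Section III contains the results. Section IV gives examples, and Section V concludes.

*Notation:* A matrix is stable if its eigenvalues have negative real parts. The operators col, row and blkdiag form block columns, block rows and block diagonal matrices. We write adj for the adjugate and $\otimes$ for the Kronecker product.

## II. Preliminaries and Problem Formulation

### A. LQDDG and feedback Nash equilibrium

Players $i\in\mathsf N=\{1,\dots,N\}$ choose inputs $u_i\in\mathbb R^{m_i}$ in a regular index-1 system $E\dot x=Ax+Bu$, where $u=\mathrm{col}\{u_i\}\in\mathbb R^m$ and $B=\mathrm{row}\{B_i\}$. In suitable coordinates $E=\mathrm{blkdiag}\{I_r,0\}$, and the system reads
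$$\dot x_1=A_{11}x_1+A_{12}x_2+\hat Bu,\qquad 0=A_{21}x_1-x_2+Du.\tag{1}$$
Here $x_1\in\mathbb R^r$, $x_2\in\mathbb R^q$, $n=r+q$ and $D=\mathrm{row}\{D_i\}$. We call $D_i$ the *channel* of player $i$. This player minimizes
$$J_i=\int_0^\infty(x^\top Q_ix+u^\top R_iu)\,dt,\qquad R_i=\mathrm{blkdiag}\{R_{ij}\}_{j\in\mathsf N}.\tag{2}$$
All weights are symmetric, and $R_{ii}\succ0$ throughout. Put
$$Y=\mathrm{col}\{0,I_q\},\quad H_i=Y^\top Q_iY,\quad S_i=D_iR_{ii}^{-1}D_i^\top,\quad\bar R_i=R_i+D^\top H_iD.$$

The players use feedbacks $u_i=F_ix$. We write $u=Fx=F^{\rm d}x_1+F^{\rm a}x_2$. The closed loop has index 1 exactly when $I-DF^{\rm a}$ is invertible, and we then define
$$T=(I_q-DF^{\rm a})^{-1},\qquad\Delta=F^{\rm a}T,\qquad W=I_m+\Delta D=(I_m-F^{\rm a}D)^{-1}.\tag{3}$$
Thus $T=I+D\Delta$, $DW=TD$ and $\det W=\det T$. Let $\Delta_i$ be the $i$th block row of $\Delta$, let $W_i$ be the $i$th block column of $W$, and let $\Phi_i=I+\Delta_iD_i$ be the $i$th diagonal block of $W$.

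In closed loop, $u=\bar Fx_1$, $x=Xx_1$ and $\dot x_1=\bar Ax_1$, where
$$\begin{aligned}\bar F&=W(F^{\rm d}+F^{\rm a}A_{21}),&X&=\mathrm{col}\{I_r,\,A_{21}+D\bar F\},\\ \bar A&=A_{11}+A_{12}A_{21}+\bar B\bar F,&\bar B&=\hat B+A_{12}D.\end{aligned}$$
Let $\mathsf F_s$ be the set of profiles with index 1 and stable $\bar A$.

**Definition II.1.** A profile $F\in\mathsf F_s$ is an FBNE if no player $i$ can lower $J_i$, for any $x_1(0)$, by a change of $F_i$ that keeps the profile in $\mathsf F_s$.

Define $\bar P_i$ and $G_i$, as functions of $\bar F$, by
$$\bar A^\top\bar P_i+\bar P_i\bar A+X^\top Q_iX+\bar F^\top R_i\bar F=0,\qquad G_i=R_i\bar F+\bar B^\top\bar P_i+D^\top Y^\top Q_iX.$$

**Lemma II.2.** *Every FBNE satisfies*
$$W_i^\top G_i(\bar F)=0,\qquad i\in\mathsf N.\tag{4}$$
*Conversely, $F\in\mathsf F_s$ is an FBNE if (4) holds and $W_i^\top\bar R_iW_i\succeq0$ for all $i$.*

*Proof.* If player $i$ uses $u_i=F_ix+v$, then $u=\bar Fx_1+W_iv$. Differentiating $x_1^\top\bar P_ix_1$ along a decaying trajectory gives
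$$J_i=x_1(0)^\top\bar P_ix_1(0)+\int_0^\infty\big(2v^\top W_i^\top G_ix_1+v^\top W_i^\top\bar R_iW_iv\big)\,dt.$$
This proves the converse. If (4) fails, then $v=-\eta W_i^\top G_ix_1$ with small $\eta>0$ is profitable for some $x_1(0)$. ∎

*Remark II.1.* The reduced Riccati equations in [3, Theorem III.2] are (4) with $W=I$. They therefore describe the equilibria with $F^{\rm a}=0$. Contrary to the statement there, they are neither necessary nor sufficient for general $F^{\rm a}$, because rivals who feed back $x_2$ react instantly to a deviation. Section IV gives an example.

**Definition II.3.** A profile $F\in\mathsf F_s$ is *regular* if every $\Phi_i$ is invertible and, with $W$ fixed, the map $\bar F\mapsto\mathrm{col}\{W_i^\top G_i(\bar F)\}$ has an invertible derivative at $\bar F$.

*Remark II.2.* For injective channels, the second condition is generic. A variation $\delta Q_i$ with $X^\top\delta Q_iX=0$ and $Y^\top\delta Q_iY=0$ changes $W_i^\top G_i$ by $(TD_i)^\top Y^\top\delta Q_iX$, which is arbitrary. Fix $F^{\rm a}$, the $H_i$ and the $R_i$. By Sard's theorem, all solutions of (4) are then nondegenerate for almost all values of the other blocks of the $Q_i$.

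### B. Problem formulation

A *regularization* replaces the constraint in (1) by
$$\varepsilon\dot z=A_fz+B_f(A_{21}x_1+Du),\qquad x_2=C_fz,\qquad z\in\mathbb R^p.\tag{5}$$
The order $p$ is arbitrary. As usual, the matrices may depend continuously on $\varepsilon\ge0$. At $\varepsilon=0$ we require that $A_f$ is invertible, $(A_f,B_f)$ is controllable, and $-C_fA_f^{-1}B_f=I_q$. Setting $\varepsilon=0$ thus returns (1). The regularization is *stable* if $A_f$ is stable at $\varepsilon=0$.

For $\varepsilon>0$, the costs (2) define an ordinary game with state $(x_1,z)$ and feedbacks $u=K^{\rm d}x_1+K^{\rm f}z$. With $K=[K^{\rm d}\ K^{\rm f}]$ and the matrices evaluated at $\varepsilon=0$, put
$$A_c=A_f+B_fDK^{\rm f},\qquad U=\mathrm{blkdiag}\{I_r,\,-A_f^{-1}B_f\}.$$
In quasi-steady state $(x_1,z)=Ux$, so $K$ acts as the profile $KU$.

**Definition II.4.** A regularization *selects* $F\in\mathsf F_s$ if, along a sequence $\varepsilon\downarrow0$, its games have FBNE gains converging to some $K$ for which $A_c$ is stable and $KU=F$.

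Stability of $A_c$ is Tikhonov's boundary-layer condition [10]. It ensures that the trajectories for $t>0$, and the costs, converge to those of $F$.

*Problem.* Determine which profiles are selected by some regularization, which by some stable regularization, and when the choice of regularization is irrelevant.

## III. Selected Equilibria of the LQDDG

### A. Necessary conditions

With $A_F=A+BF$, consider the coupled generalized algebraic Riccati equations
$$A_F^\top P_i+P_i^\top A_F+Q_i+F^\top R_iF=0,\qquad E^\top P_i=P_i^\top E,\tag{6a}$$
$$R_{ii}F_i+B_i^\top P_i=0,\qquad i\in\mathsf N.\tag{6b}$$
We say that $F$ *solves* (6) if such matrices $P_i\in\mathbb R^{n\times n}$ exist.

**Lemma III.1.** *A profile $F\in\mathsf F_s$ solves (6) if and only if (4) holds and there are $\Pi_i\in\mathbb R^{q\times q}$ with*
$$\Pi_i+\Pi_i^\top=T^\top H_iT+\Delta^\top R_i\Delta,\qquad R_{ii}\Delta_i+D_i^\top\Pi_i=0.\tag{7}$$
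*Condition (7) implies*
$$W_i^\top\bar R_iW_i=R_{ii},\tag{8}$$
*and is equivalent to (8) when $D_i$ is injective. In particular, every solution of (6) in $\mathsf F_s$ is an FBNE.*

*Proof.* The second equation in (6a) says that the upper right block of $P_i$ is zero and its upper left block is symmetric. From the definitions,
$$A_FX=EX\bar A,\quad FX=\bar F,\quad A_FYDW=EX\bar BW-B,\quad FYDW=W-I.$$
Write the first equation in (6a) in the basis $[X\ \ YT]$. Its first diagonal block says that the upper left block of $P_i$ is $\bar P_i$. Its second diagonal block is the first equation in (7), with $\Pi_i=Y^\top P_iYT$. Its off-diagonal block determines the remaining unknown $Y^\top P_iX$ uniquely.

Multiplying that equation by $(YDW)^\top$ on the left and $X$ on the right gives $(R_iF+B^\top P_i)X=W^\top G_i$. Hence every solution of (6a) satisfies
$$(R_{ii}F_i+B_i^\top P_i)\,[X\ \ YT]=[\,W_i^\top G_i\quad R_{ii}\Delta_i+D_i^\top\Pi_i\,].\tag{9}$$
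This proves the first claim.

Let $\Sigma_i=T^\top H_iT+\Delta^\top R_i\Delta$ and $\Lambda_i=R_{ii}\Delta_i+\frac12D_i^\top\Sigma_i$. Then (7) says that $\Lambda_i=D_i^\top\Omega$ for some skew-symmetric $\Omega$, and (8) says that $\Lambda_iD_i$ is skew-symmetric. The former implies the latter, and the two are equivalent for injective $D_i$. The last claim follows from Lemma II.2. ∎

We next describe the equilibria of the regularized game. Put $\mathcal C=\mathrm{blkdiag}\{I_r,C_f\}$, $V=\mathrm{blkdiag}\{I_r,B_f\}$, and
$$\mathcal A_K=\begin{bmatrix}A_{11}&A_{12}C_f\\B_fA_{21}&A_f\end{bmatrix}+VBK,\qquad\mathcal P_i=\begin{bmatrix}P_i^{\rm d}&\varepsilon P_i^{{\rm c}\top}\\P_i^{\rm c}&P_i^{\rm f}\end{bmatrix},$$
with $P_i^{\rm d}$ and $P_i^{\rm f}$ symmetric. Define the residual $\rho=\mathrm{col}\{\rho_i\}=[\rho^{\rm d}\ \rho^{\rm f}]$ by
$$\mathcal A_K^\top\mathcal P_i+\mathcal P_i^\top\mathcal A_K+\mathcal C^\top Q_i\mathcal C+K^\top R_iK=0,\qquad\rho_i=R_{ii}K_i+B_i^\top V^\top\mathcal P_i.\tag{10}$$
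For $\varepsilon>0$, the cost matrix of player $i$ is $\mathrm{blkdiag}\{I,\varepsilon I\}\mathcal P_i$. By the standard coupled Riccati characterization [11, Chapter 8], a stabilizing $K$ is an FBNE if and only if $\rho=0$. The triangular structure in the next lemma goes back to [5].

**Lemma III.2.** *Let $A_c$ be stable and $F=KU$.*

*(a) At $\varepsilon=0$, the block $\rho^{\rm f}$ does not depend on $K^{\rm d}$, and is given by*
$$\rho_i^{\rm f}=R_{ii}K_i^{\rm f}+D_i^\top B_f^\top P_i^{\rm f},\qquad A_c^\top P_i^{\rm f}+P_i^{\rm f}A_c+C_f^\top H_iC_f+K^{{\rm f}\top}R_iK^{\rm f}=0.\tag{11}$$
*The matrix $T$ exists and $\det T=\det A_f/\det A_c$. If $\rho^{\rm f}=0$, then (7) holds.*

*(b) Suppose also that $F\in\mathsf F_s$. Near $(K,0)$, the residual is analytic in $(K,\varepsilon,A_f,B_f,C_f)$, and the gains are stabilizing for $\varepsilon>0$. At $\varepsilon=0$, if $\rho^{\rm f}=0$, then $\rho_i^{\rm d}=W_i^\top G_i(\bar F)$.*

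*Proof.* (a) Equation (11) is the fast block of (10). Sylvester's identity gives $\det A_c=\det A_f\det(I-DF^{\rm a})$. The matrix $M=-A_c^{-1}B_f$ equals $-A_f^{-1}B_fT$, so $C_fM=T$ and $K^{\rm f}M=\Delta$. Multiply the first equation in (11) by $M$, and the second by $M^\top$ and $M$. This gives (7) with $\Pi_i=B_f^\top P_i^{\rm f}M$.

(b) At $\varepsilon=0$ we have $\mathcal A_KU=VA_F$ and $\mathcal CU=I$. Hence $\mathcal A_KUX=\mathrm{col}\{\bar A,0\}$, and the Schur complement of $A_c$ in $\mathcal A_K$ is $\bar A$. Stability of $A_c$ and $\bar A$ implies stability for small $\varepsilon>0$, locally uniformly in the data [10, Chapter 2].

At $\varepsilon=0$, the homogeneous version of (10) gives successively $P_i^{\rm f}=0$, then $\bar A^\top P_i^{\rm d}+P_i^{\rm d}\bar A=0$ after eliminating $P_i^{\rm c}$, and so $\mathcal P_i=0$. The linear system (10) is therefore nonsingular, and its solution is analytic. Finally, $P_i=V^\top\mathcal P_iU$ solves (6a), and $\rho_iU=R_{ii}F_i+B_i^\top P_i$. Multiplying by $X$ and using (9) gives the last claim. ∎

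**Theorem III.3.** *If a regularization selects $F$, then $F$ solves (6) and is an FBNE of the LQDDG. If the regularization is stable, then also $\det T>0$.*

*Proof.* By continuity, the limit gain satisfies $\rho=0$ at $\varepsilon=0$. Apply Lemmas III.2 and III.1. Stable matrices of equal size have determinants of equal sign. ∎

*Remark III.1.* Equation (8) is what remains of Kalman's return-difference equality [12] once the fast dynamics have disappeared. It makes no reference to (5), and Definition II.1 does not imply it.

### B. Solution to the selection problem

We prove the converse under the following assumption, which is in force throughout this subsection.

**Assumption III.1.** There are no cross control weights: $R_{ij}=0$ for $j\ne i$. The players are *distinct*: among those with $D_i\ne0$, the matrices $H_i\otimes S_i$ are nonzero and pairwise different.

Distinctness holds for generic weights, and no sign condition is placed on $Q_i$.

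After a change of each player's input coordinates, $R_{ii}=I$ and $D_i=[D_i'\ 0]$ with $D_i'$ injective. In (7) and in $\rho^{\rm f}=0$, the rows belonging to zero columns say that the corresponding gains vanish. These gains enter the other rows only quadratically. When solving the fast equations, we may therefore delete these inputs, and any player left with none. So we take every $D_i$ injective.

Let $\mathcal V$ be the set of pairs $(T,\Delta)\in\mathbb R^{q\times q}\times\mathbb R^{m\times q}$ for which every $\Phi_i=I+\Delta_iD_i$ is invertible and
$$\Phi_i^\top\Phi_i+D_i^\top T^\top H_iTD_i=I,\qquad i\in\mathsf N.\tag{12}$$
Here we do *not* require $T=I+D\Delta$. The left side of (12) is a submersion in $\Delta_i$, so $\mathcal V$ is an analytic manifold. It contains the origin and, by (8), the pair (3) of every regular solution of (6). Let $\mathcal V^+$ be the open subset where $d:=\det(I+D\Delta)>0$.

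A *step* $(c,k,w)$, with $c,w\in\mathbb R^q$, $w\neq0$ and $k=\mathrm{col}\{k_i\}\in\mathbb R^m$, is a move from $(T,\Delta)\in\mathcal V$ to $(T+cw^\top,\Delta+kw^\top)\in\mathcal V$ such that
$$D_i^\top\big(T+\tfrac12cw^\top\big)^\top H_ic+\big(\Phi_i+\tfrac12k_iw^\top D_i\big)^\top k_i=0,\qquad i\in\mathsf N.\tag{13}$$
Each step will become one state of the regularization. We use four elementary properties.

- Equation (13) preserves (12). To see this, multiply it by $w^\top D_i$ and add the transpose.
- Equation (13) involves only the midpoint of the move, so $(-c,-k,w)$ is a step back.
- Its derivative in $k_i$ is the transpose of the new $\Phi_i$. Hence $k$ is locally an analytic function of $c$ and the starting point. For fixed $(c,w)$, a step is a local diffeomorphism of $\mathcal V$.
- If $e$ is a unit vector and $D_i^\top w=-2\Phi_i^\top e$, then $c=0$, $k_i=e$ and $k_j=0$ for $j\ne i$ is a step. We call it a *flip*. It replaces $\Phi_i$ by $(I-2ee^\top)\Phi_i$.

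A *chain* is a finite sequence of consecutive steps $(c_l,k_l,w_l)$. It is *full* if its endpoint, as a function of the $c_l$ with the $w_l$ and the starting point fixed, is a submersion into $\mathcal V$.

Small steps follow the vector fields
$$\mathsf h_\Lambda:\qquad\dot T=\Lambda,\qquad\dot\Delta_i=-\Phi_i^{-\top}D_i^\top T^\top H_i\Lambda,\qquad\Lambda\in\mathbb R^{q\times q},$$
with $\Lambda=cw^\top$.

**Lemma III.4.** *The fields $\mathsf h_\Lambda$ and their iterated brackets span the tangent space of $\mathcal V$ at every point.*

*Proof.* We use the orbit theorem [13], [14]: each orbit of a family of analytic vector fields is an immersed submanifold, whose tangent spaces are spanned by the fields and their brackets. It thus suffices to show that all orbits are open.

*Reduction to one orbit.* Along $tT$, $0\le t\le1$, the matrices
$$\Psi_i(t)=I-t^2D_i^\top T^\top H_iTD_i$$
are uniformly positive definite. Hence $\mathsf h_{-T}$ has bounded speed along its trajectory from $(T,\Delta)$, and carries this point to the fiber $T=0$.

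For any $(0,\Delta^\circ)\in\mathcal V$, the matrices $O_i=I+\Delta_i^\circ D_i$ are orthogonal. The map $\Delta_i\mapsto O_i\Delta_i+\Delta_i^\circ$ replaces $\Phi_i$ by $O_i\Phi_i$, preserves every $\mathsf h_\Lambda$, and sends the origin to $(0,\Delta^\circ)$. So we need only consider the orbit of the origin.

These symmetries include the flows of the fields
$$\xi_i(\Omega):\qquad\dot\Delta_i=D_i^\top\Omega(I+D_i\Delta_i),\qquad\Omega=-\Omega^\top,$$
whose other components are zero. A constant linear combination of such fields commutes with all $\mathsf h_\Lambda$. If it is tangent to the orbit at one point, it is therefore tangent at the origin.

*A bracket.* Choose $c,w\in\mathbb R^q$, and put
$$\kappa_i=c^\top H_ic,\qquad a_i=D_i^\top w,\qquad\mu_i=\kappa_i\|a_i\|^2=(c^\top H_ic)(w^\top S_iw).$$
By Assumption III.1, the $\mu_i$ are nonzero and pairwise different for a dense set of pairs $(c,w)$. Fix such a pair. The trajectory of $\mathsf h_{cw^\top}$ from the origin is
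$$T=t\,cw^\top,\qquad\Delta_i=(\phi_i-1)\frac{a_iw^\top}{\|a_i\|^2},\qquad\phi_i=\sqrt{1-\mu_it^2}.$$
On it, $\Phi_i$ multiplies $a_i$ by $\phi_i$ and fixes $a_i^\perp$.

All $\mathsf h_\Lambda$ annihilate the forms $\omega_i=\Phi_i^\top\mathrm d\Delta_i+D_i^\top T^\top H_i\,\mathrm dT$, and
$$\mathrm d\omega_i=D_i^\top(\mathrm d\Delta_i^\top\wedge\mathrm d\Delta_i+\mathrm dT^\top\wedge H_i\,\mathrm dT).$$
Let $v\in\mathbb R^q$ and $\Omega=wv^\top-vw^\top$. On the trajectory,
$$\mathrm d\omega_i(\mathsf h_{cw^\top},\mathsf h_{cv^\top})=\big(t^2\kappa_i^2\|a_i\|^2\phi_i^{-2}+\kappa_i\big)D_i^\top\Omega=\kappa_i\phi_i^{-2}D_i^\top\Omega.$$
The bracket of these two fields has no $T$ component, so its $\Delta_i$ component is $-\kappa_i\phi_i^{-2}\Phi_i^{-1}D_i^\top\Omega$.

Write $D_i^\top v=\alpha a_i+y$ with $y\perp a_i$. Then $\phi_i\Phi_i^{-1}D_i^\top\Omega$ and $D_i^\top\Omega(I+D_i\Delta_i)$ both equal $a_i(v-\alpha w)^\top-\phi_iyw^\top$. Therefore, on the trajectory,
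$$[\mathsf h_{cw^\top},\mathsf h_{cv^\top}]=-\sum_i\kappa_i(1-\mu_it^2)^{-3/2}\,\xi_i(\Omega).\tag{14}$$

*Separating the players.* For each small $t$, the combination (14) is tangent to the orbit at one point, and hence at the origin. The functions $(1-\mu_it^2)^{-3/2}$ are linearly independent, so each $\xi_i(\Omega)$ is tangent there separately. Varying $w$ and $v$ gives this for all skew-symmetric $\Omega$. The values $D_i^\top\Omega$ span the tangent space of the fiber $T=0$, and the $\mathsf h_\Lambda$ supply the remaining directions. ∎

The next lemma adapts the maximal-rank argument of Krener [15].

**Lemma III.5.** *Any two points of a connected open set $\mathcal O\subset\mathcal V$, equal or not, are joined by a full chain in $\mathcal O$.*

*Proof.* Among the chains in $\mathcal O$ from a given point, choose one whose endpoint map has maximal rank. The rank is locally constant, so nearby endpoints form a submanifold $\mathcal S$. Appending a step $(0,0,w)$ cannot increase the rank. Hence every $\mathsf h_{cw^\top}$ is tangent to $\mathcal S$, and so are all $\mathsf h_\Lambda$ and their brackets. By Lemma III.4, the chain is full.

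Appending the reversed steps gives a full closed chain, and its perturbations reach a neighborhood of the starting point. The classes of points joined by chains in $\mathcal O$ are thus open, so there is only one class. Appending a full closed chain makes any chain full. ∎

**Lemma III.6.** *(a) Every point of $\mathcal V$ is the endpoint of a full chain from the origin.*

*(b) Suppose that all $D_i$ have rank one, or that $D$ is injective. Then every point of $\mathcal V^+$ is the endpoint of a full chain in $\mathcal V^+$ from the origin.*

*Proof.* By Lemma III.5, it suffices to join the point to the origin by finitely many continuous paths and steps.

(a) Move to $T=0$ as above, and use flips to make all $\det\Phi_i$ positive. This part of the fiber is a product of the groups $SO(m_i)$ and a vector space, so it is connected.

(b) *Injective $D$.* The restriction of $\Delta$ to $(\mathrm{Im}\,D)^\perp$ affects neither (12) nor $d=\det W$. We shrink it to zero and use $(T,W)$ as coordinates. The path
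$$\big(tT,\ W\,\mathrm{blkdiag}\{\Psi_i(1)^{-1/2}\Psi_i(t)^{1/2}\}\big)$$
leads in $\mathcal V^+$ to $T=0$. There, (12) says that the diagonal blocks of $W$ are orthogonal.

Call $Z\in\mathbb R^{m\times m}$ *good* if $\det Z>0$ and its diagonal blocks are invertible. Let $[Z]$ be the set of matrices $\mathrm{blkdiag}\{L_i\}Z$, with all $\det L_i>0$, that have orthogonal diagonal blocks. This is a connected copy of $\prod SO(m_i)$ in $\mathcal V^+$.

The matrices of positive determinant form a connected open set. We can therefore pass from $W$ to $I$ within it by finitely many changes of one entry, and generic choices make all intermediate matrices good. Consider one change, from $Z$ to $Z'$.

If no diagonal block changes the sign of its determinant, the whole segment is good. The Gram–Schmidt process on the rows of the diagonal blocks then gives a path from $[Z]$ to $[Z']$. Otherwise, apply that process with the changed row last. The resulting elements of $[Z]$ and $[Z']$ differ only in this row, whose part in the diagonal block is negated. This move is a flip, because $D^\top w$ is arbitrary.

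*Rank-one channels.* Let $\nu=\mathrm{rank}\,D$, and number the players so that $D_1,\dots,D_\nu$ is a basis of $\mathrm{Im}\,D$. Let $\Xi$ be the matrix of $I+D\Delta$ on $\mathrm{Im}\,D$ in this basis, so that $d=\det\Xi$. The numbers $\Delta_iD_j$ with $i\ne j$ and $i,j\le\nu$ are unconstrained by (12). Thus $\mathcal V$ is a product in which the off-diagonal entries of $\Xi$ form one factor, and the diagonal of $\Xi$ depends only on the other. The components of $\mathcal V$ are indexed by the signs of the scalars $\Phi_i$.

If $\nu=1$, let the unit vector $b$ span $\mathrm{Im}\,D$. By (12), $(Tb,\Delta b,b)$ is a step from the origin to $(Tbb^\top,\Delta bb^\top)$. The segment from there to $(T,\Delta)$ lies in $\mathcal V^+$.

If $\nu=2$, consider the translation of $\Delta$ that adds $\tau$ to $\Xi_{12}$ and $-\tau$ to $\Xi_{21}$. It preserves $\mathcal V$ and flips, and changes $d$ to $d+\tau(\Xi_{12}-\Xi_{21})+\tau^2$. Choose the sign of $\tau$ so that the middle term is nonnegative at the given point. For large $|\tau|$, the translate of the route in (a) lies in $\mathcal V^+$. The segments joining its ends to the given point and to the origin also lie in $\mathcal V^+$.

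If $\nu\ge3$, fix the diagonal of $\Xi$ and write
$$\Xi=\begin{bmatrix}a&\eta^\top\\\zeta&\Xi'\end{bmatrix},\qquad d=a\det\Xi'-\eta^\top\mathrm{adj}(\Xi')\zeta.$$
By Cramer's rule, the $j$th entry of $\mathrm{adj}(\Xi')\zeta$ does not involve the $j$th column of $\Xi'$. These entries are nonzero polynomials, since $\Xi'$ is invertible for some choice of its off-diagonal entries. A nonconstant common factor would thus depend on $\zeta$ alone and have a complex zero $\zeta\neq0$. This again contradicts the invertibility of some $\Xi'$.

Hence the set $\mathrm{adj}(\Xi')\zeta=0$ has codimension at least two, and its complement is connected and dense. The open set $d>0$ has convex fibers in $\eta$, and they are nonempty over this complement. It is therefore nonempty and connected, for every diagonal. Consequently $\mathcal V^+$ meets each component of $\mathcal V$ in a connected set.

It remains to change the sign of any one $\Phi_i$. Put that player first in the basis, and take a point with $\mathrm{adj}(\Xi')\zeta\ne0$. A flip changes only the first row of $\Xi$, and $\eta$ is arbitrary both before and after it. So $d$ can be positive at both ends. ∎

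We now state the main result, for the original channels $D_i$.

**Theorem III.7.** *Let Assumption III.1 hold, and let $F\in\mathsf F_s$ be regular.*

*(a) Some regularization selects $F$ if and only if $F$ solves (6).*

*(b) Suppose that every $D_i$ has rank at most one, or that the subspaces $\mathrm{Im}\,D_i$ are linearly independent. Then some stable regularization selects $F$ if and only if $F$ solves (6) and $\det(I-DF^{\rm a})>0$.*

*Proof.* Necessity is Theorem III.3. For sufficiency, take a full chain $(c_l,k_l,w_l)_{l=1}^p$ from the origin to the pair $(T,\Delta)$ of $F$. In case (b), take it in $\mathcal V^+$.

*Step 1: an exact fast equilibrium.* For $0<\sigma<1$, put
$$A_c=-\mathrm{diag}\{\sigma^l\},\quad B_f=\mathrm{col}\{\sigma^lw_l^\top\},\quad C_f=\mathrm{row}\{c_l\},\quad K^{\rm f}=\mathrm{row}\{k_l\}.$$
Let $k_{li}$ be the block of $k_l$ belonging to player $i$. The Lyapunov equation in (11) can be solved entrywise, and the $l$th column of $\rho_i^{\rm f}$ is
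$$k_{li}+\sum_{j=1}^p\theta_{jl}\,D_i^\top w_j\big(c_j^\top H_ic_l+k_{ji}^\top k_{li}\big),\qquad\theta_{jl}=\frac{\sigma^j}{\sigma^j+\sigma^l}.\tag{15}$$
The weight $\theta_{jl}$ is analytic at $\sigma=0$, where it equals $1$, $\frac12$ or $0$ according as $j<l$, $j=l$ or $j>l$. At $\sigma=0$, the vanishing of (15) is therefore exactly (13) for the $l$th step. The derivative of (15) in the $k_l$ is then block triangular, with invertible diagonal blocks. Hence $\rho^{\rm f}=0$ has an analytic solution $k(c,\sigma)$ near the chain.

Multiply (15) by $w_l^\top D_i$, sum over $l$, and add the transpose. Since $\theta_{jl}+\theta_{lj}=1$, we find that the pair
$$\Big(\sum_lc_lw_l^\top,\ \sum_lk_l(c,\sigma)w_l^\top\Big)$$
satisfies (12) for every small $\sigma$. As a map into $\mathcal V$, it is a submersion in $c$ at $\sigma=0$. We can thus choose $c(\sigma)$, converging to the original values, so that this pair equals $(T,\Delta)$ exactly.

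*Step 2: the regularization.* Set $A_f=A_c-B_fDK^{\rm f}$ and $M=\mathrm{col}\{w_l^\top\}=-A_c^{-1}B_f$. Since $T=I+D\Delta$, we have $A_fM=-B_fT$ and $\det A_f=\det A_c\det T\ne0$. It follows that
$$-C_fA_f^{-1}B_f=I,\qquad-K^{\rm f}A_f^{-1}B_f=\Delta T^{-1}=F^{\rm a}.$$
The pair $(A_c,B_f)$ is controllable, because the $\sigma^l$ are different and the $w_l$ are nonzero. So $(A_f,B_f)$ is controllable too.

*Step 3: stability in case (b).* Let $d_0=1,d_1,\dots,d_p>0$ be the values of $d$ along the chain. We have $\det(sI-A_f)=\chi(s)\prod_j(s+\sigma^j)$, where
$$\chi(s)=\det\Big(I+\sum_j\frac{\sigma^j}{s+\sigma^j}\,Dk_jw_j^\top\Big).$$
A determinant is affine along a rank-one direction. Hence, as $\sigma\to0$,
$$(1+s)\chi(\sigma^ls)\longrightarrow d_{l-1}s+d_l$$
locally uniformly on $\mathbb C\setminus\{0\}$. By Hurwitz's theorem, $A_f$ has an eigenvalue $\sigma^l(-d_l/d_{l-1}+o(1))$ for each $l$. These $p$ eigenvalues are different, so $A_f$ is stable for small $\sigma$.

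*Step 4: equilibria for $\varepsilon>0$.* Fix a small $\sigma$, and with it $A_c$, $B_f$ and $C_f$. Regard $\rho$ as a function of $(K,\varepsilon)$, with $A_f=A_c-B_fDK^{\rm f}$. By Lemma III.2 and (4), it vanishes at $K=[F^{\rm d}\ K^{\rm f}]$, $\varepsilon=0$.

At this point, $\partial\rho^{\rm f}/\partial K^{\rm d}=0$. The derivative $\partial\rho^{\rm f}/\partial K^{\rm f}$ is invertible by Step 1, and $\partial\rho^{\rm d}/\partial K^{\rm d}$ is invertible by Lemma III.2(b) and regularity. The implicit function theorem gives zeros $K(\varepsilon)\to K$. For small $\varepsilon>0$, they are FBNE for the regularization with $A_f(\varepsilon)=A_c-B_fDK^{\rm f}(\varepsilon)$. This regularization selects $F$. ∎

When the algebraic variables reveal all inputs, (8) is only a normalization.

**Corollary III.8.** *Let Assumption III.1 hold and let $D$ be injective. Let $F$ be any regular FBNE with $W_i^\top\bar R_iW_i\succ0$ for all $i$. Then some stable regularization selects a profile with the same trajectories and costs as $F$.*

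*Proof.* Choose invertible $L_i$ with $L_i^\top W_i^\top\bar R_iW_iL_i=R_{ii}$. Either sign of $\det L_i$ is possible, so we can give $W'=W\,\mathrm{blkdiag}\{L_i\}$ a positive determinant. Since $D$ is injective, $W'$ arises from some algebraic gain through (3). Choose the differential gain so that $\bar F$ is unchanged. The new profile is regular and satisfies (4) and (8). Apply Theorem III.7(b). ∎

*Remark III.2.* This parallels the failure of equilibrium refinements under small payoff uncertainty in finite games [16]. We do not claim that the regularized game has only one FBNE, or that the realization (5) is observable.

### C. A single algebraic constraint

For $q=1$, the matrices $\Pi_i$ have no skew-symmetric part, and the freedom used above disappears. We drop Assumption III.1 and allow cross weights. When all $D_i\ne0$, let $\Gamma=[\gamma_{ij}]$ have zero diagonal and
$$\gamma_{ij}=S_iS_j^{-2}\,D_jR_{jj}^{-1}R_{ij}R_{jj}^{-1}D_j^\top,\qquad j\ne i.$$
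For scalar inputs with equal channels, $\gamma_{ij}=R_{ij}/R_{ii}$.

**Theorem III.9.** *Let $q=1$, $D_i\ne0$, $H_i\ge0$ and $R_{ij}\succeq0$ for all $i,j$, and let $\Gamma$ have spectral radius less than one. Then the system*
$$2\pi_i-\pi_i^2=S_iH_iT^2+\sum_j\gamma_{ij}\pi_j^2,\qquad T=1-\sum_j\pi_j>0,\tag{16}$$
*has exactly one real solution. Every profile selected by a stable regularization satisfies (4) and*
$$F_i^{\rm a}=-\frac{\pi_i}{S_iT}R_{ii}^{-1}D_i^\top.\tag{17}$$
*Conversely, every regular profile satisfying (4) and (17) is selected by every stable regularization.*

*Proof. Step 1: uniqueness and necessity.* Solutions of (16) have $\pi_i\ge0$. Take two solutions with $T\le T'$, and put
$$e_i=\max\{\pi_i^2-\pi_i'^2,0\},\qquad\beta_i=\frac{\pi_i+\pi_i'}{2-\pi_i-\pi_i'}.$$
Subtracting the equations gives $e_i\le\beta_i\sum_j\gamma_{ij}e_j$. Since $\sum_i(\pi_i+\pi_i')<2$, we have $\beta_i\beta_j<1$ for $i\neq j$. The matrix $[\beta_i\gamma_{ij}]$ has the same spectral radius as $[\sqrt{\beta_i\beta_j}\,\gamma_{ij}]$, which is less than one. Hence $e=0$, so $\pi\le\pi'$. Together with $T\le T'$, this forces $\pi=\pi'$.

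With $\pi_i=S_i\Pi_i$, conditions (7) and $T>0$ give (16) and (17). Necessity now follows from Theorem III.3.

*Step 2: compactness.* Fix a stable regularization, write $b=B_f$, and replace $H_i$ by $\tau H_i$ with $0\le\tau\le1$. Consider a zero of (11) with stable $A_c$. Put $Z_i=S_iP_i^{\rm f}\succeq0$ and $g_i=Z_ib$. Then $K_i^{\rm f}=-R_{ii}^{-1}D_i^\top g_i^\top/S_i$, $A_c=A_f-b\sum_ig_i^\top$, and
$$A_c^\top Z_i+Z_iA_c+\tau S_iH_iC_f^\top C_f+g_ig_i^\top+\sum_j\gamma_{ij}g_jg_j^\top=0.\tag{18}$$
By Perron–Frobenius theory, there are $\alpha_i>0$ with $\sum_i\alpha_i\gamma_{ij}<\alpha_j$ for all $j$. Let $Z_0\succ0$ solve $A_f^\top Z_0+Z_0A_f=-I$, and put $Z=Z_0+\sum_i\alpha_iZ_i$. Sum (18) with these weights, and apply Young's inequality to the terms $g_jb^\top Z_0$. This gives
$$A_c^\top Z+ZA_c\succeq-CI-\vartheta\sum_j\alpha_jg_jg_j^\top,$$
with constants $C$ and $\vartheta<2$ independent of $\tau$ and of the zero.

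Since $0\preceq\alpha_jZ_j\preceq Z$, we have $\alpha_jg_j^\top Z^{-1}g_j\le b^\top g_j$. Also, $\sum_jb^\top g_j=\mathrm{tr}\,A_f-\mathrm{tr}\,A_c\le|\mathrm{tr}\,A_c|$. Multiplying by $Z^{-1}$ and taking traces yields
$$(2-\vartheta)\,|\mathrm{tr}\,A_c|\le C\,\mathrm{tr}\,Z_0^{-1}.\tag{19}$$

Let $\chi_f$ and $\chi_c$ be the characteristic polynomials of $A_f$ and $A_c$. For imaginary $s$ and $y=(sI-A_c)^{-1}b$, equation (18) gives $|g_i^\top y|^2\le2\,\mathrm{Re}\,g_i^\top y$. Hence $|g_i^\top y|\le2$. Since $\chi_f/\chi_c=1-\sum_ig_i^\top y$ and $\chi_cy=\mathrm{adj}(sI-A_f)b$, we obtain, on the imaginary axis,
$$|\chi_f|\le(2N+1)|\chi_c|,\qquad|g_i^\top\mathrm{adj}(sI-A_f)b|\le2|\chi_c|.\tag{20}$$

Let $\lambda$ be an eigenvalue of $A_c$ of largest modulus, and let $s$ be its projection onto the imaginary axis. Then $|\lambda-s|\le|\mathrm{tr}\,A_c|$ and $|\chi_c(s)|\le|\mathrm{tr}\,A_c|(2|\lambda|)^{p-1}$, whereas $\chi_f$ has degree $p$. So (19) and (20) bound $\lambda$, and with it the coefficients of $\chi_c$. By controllability, (20) then bounds the $g_i$. It also excludes imaginary eigenvalues of $A_c$ in any limit. The zeros for $0\le\tau\le1$ thus form a compact subset of the stabilizing gains.

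*Step 3: degree.* Let $\tau=0$. By (18), the common kernel of the $Z_i$ is invariant under $A_c$, and $A_f=A_c$ on it. On the quotient by this kernel, both matrices are stable and $\sum_i\alpha_iZ_i\succ0$. There, the argument for (19) works without $Z_0$ and with $C=0$. The quotient is therefore trivial, and $K^{\rm f}=0$ is the only zero.

At this zero, the derivative of $\rho^{\rm f}$ is multiplication by $\mathrm{blkdiag}\{R_{ii}\}$. By homotopy invariance, $\rho^{\rm f}$ has Brouwer degree one around its zero set $\mathcal Z$ at $\tau=1$. In particular, $\mathcal Z$ is nonempty, and (16) has a solution by Lemma III.2(a).

*Step 4: selection.* Let $F$ be regular and satisfy (4) and (17). By Lemma III.2(a) and Step 1, every $K^{\rm f}\in\mathcal Z$ induces the same gain $F^{\rm a}$. For $K^{\rm f}\in\mathcal Z$ and $\varepsilon=0$, we thus have $\rho^{\rm d}=\psi(K^{\rm d})$, where $\psi$ does not depend on $K^{\rm f}$ and has a nondegenerate zero at $F^{\rm d}$.

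On a small product neighborhood of $\{F^{\rm d}\}\times\mathcal Z$, the linear homotopy from $\rho$ to $(\psi,\rho^{\rm f})$ vanishes only on that set. So $\rho$ has degree $\pm1$ there, and has a zero for every small $\varepsilon>0$. These zeros are FBNE, and they accumulate only on $\{F^{\rm d}\}\times\mathcal Z$. Hence $F$ is selected. ∎

*Remark III.3.* Without cross weights, (16) reduces to the scalar equation $\sum_i\sqrt{1-S_iH_iT^2}=N-1+T$.

### D. Comparison with inverse LQDDG [3]

Let an observed profile $F\in\mathsf F_s$ be given. As in [3], let $L=\frac12\big(n(n+1)+\sum_jm_j(m_j+1)\big)$ be the number of cost parameters per player. Let $\Theta_i$ be the set of weights $(Q_i,R_i)$, with $R_{ii}\succ0$, that satisfy (4) and (8) for player $i$.

**Corollary III.10.** *Let every $D_i$ be injective. Then $\Theta_i$ is a nonempty convex cone, and*
$$\dim\Theta_i=L-rm_i-\tfrac12m_i(m_i+1).\tag{21}$$
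*All costs for which some regularization selects $F$ lie in $\prod_i\Theta_i$. Conversely, some regularization selects $F$ at every point of $\prod_i\Theta_i$ at which Assumption III.1 holds and $F$ is regular.*

*Proof.* Equations (4) and (8) are linear in $(Q_i,R_i)$. Since $TD_i$ is injective, varying $H_i$ changes the left side of (8) by an arbitrary symmetric matrix. The variations in Remark II.2 change (4) arbitrarily and leave (8) fixed. The equations are thus independent, and solvable for every $R_i$. The remaining claims follow from Lemma III.1 and Theorems III.3 and III.7. ∎

In [3], the dimension bound $L-nm_i$ for ordinary games rises to $L-rm_i$. For equilibria that arise from fast dynamics, (21) exceeds $L-nm_i$ by only $m_i(2q-m_i-1)/2$. The excess is zero for one constraint and scalar inputs. Note that (4) and (8) both use $F^{\rm a}$, which undisturbed trajectories do not determine.

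## IV. Numerical Illustration

*One constraint.* Let $\dot x_1=x_2$ and $0=-x_2+u_1+u_2$, with running costs $27x_1^2+5x_2^2+u_i^2$. Equations (16) and (17) give $\pi_i=T=1/3$ and $F_i^{\rm a}=-1$. Write $\bar F=-(f_1,f_2)^\top$ and $f=f_1+f_2>0$. Then (4) reads
$$27+f_i^2=5f^2+4ff_i.$$
Its only solution is $f_1=f_2=1$, and it is regular. Every stable regularization therefore selects $F_i=[-3\ \ {-1}]$ and no other profile. As a check, the lag $\varepsilon\dot x_2=-x_2+u_1+u_2$ has the exact FBNE
$$u_i=-3x_1-\tfrac13\big(\sqrt{16+18\varepsilon}-1\big)x_2.$$

The reduced equations in [3] are instead $27+f_i^2=5f^2+2ff_i$, and give $f_i=\sqrt{27/23}$. They miss the selected FBNE. Moreover, their solution combined with $F_i^{\rm a}=-1$ violates (4). Used for identification with the other weights known, they return $23$ for the true weight $27$.

*Shared steering.* The lane-keeping game in [3] has $q=1$, and the off-diagonal entries of $\Gamma$ are $1/4$ and $2$. The spectral radius is $1/\sqrt2$, so Theorem III.9 applies. The selected regular equilibria are thus independent of the inertia, damping and order of a stable steering-column model (5).

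*Two constraints.* Let $\dot x_1=x_{21}+x_{22}$ and $x_{2i}=u_i$, with running costs $x_1^2+3x_{2i}^2+u_i^2$. Assumption III.1 holds. For $|\ell|<1$, take
$$W=\frac12\begin{bmatrix}1&\ell\\\ell&1\end{bmatrix},\qquad\bar F=-\frac12\sqrt{\frac{1+\ell}{3-\ell}}\begin{bmatrix}1\\1\end{bmatrix}.$$
Then (4) and (8) hold, and $\det W>0$. The derivative in Definition II.3 has eigenvalues $1-\ell$ and $3-\ell$. By Theorem III.7(b), each of these profiles is selected by a stable regularization. The costs are
$$J_i=\frac{2\,x_1(0)^2}{\sqrt{(1+\ell)(3-\ell)}}.$$
They take every value above the cooperative cost $x_1(0)^2$. Stable actuator dynamics that vanish in the limit can thus sustain an equilibrium that is nearly efficient, or one that is arbitrarily costly.

## V. Conclusions

We showed that limits of equilibria under vanishing fast dynamics solve the coupled generalized Riccati equations. For distinct players without cross weights, these equations characterize the regular limits. For rank-one or independent channels, one further inequality characterizes those that arise from stable dynamics. With one constraint and the weight conditions of Theorem III.9, the descriptor model alone determines the regular limits under stable dynamics. With two constraints, it may not even bound their costs. The converse with cross weights and several constraints, the stable converse for other channel patterns, and nonregular profiles remain open.

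## References

[1] J. C. Engwerda and Salmah, "Feedback Nash equilibria for linear quadratic descriptor differential games," *Automatica*, vol. 48, no. 4, pp. 625–631, 2012.

[2] P. V. Reddy and J. C. Engwerda, "Feedback properties of descriptor systems using matrix projectors and applications to descriptor differential games," *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 686–708, 2013.

[3] A. Kumar and P. V. Reddy, "Solution sets for inverse infinite-horizon linear-quadratic descriptor differential games," arXiv:2604.27460, 2026.

[4] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, and S. Hohmann, "Solution sets for inverse non-cooperative linear-quadratic differential games," *IEEE Control Syst. Lett.*, vol. 3, no. 4, 2019.

[5] B. F. Gardner and J. B. Cruz, "Well-posedness of singularly perturbed Nash games," *J. Franklin Inst.*, vol. 306, no. 5, 1978.

[6] H. K. Khalil and P. V. Kokotović, "Feedback and well-posedness of singularly perturbed Nash games," *IEEE Trans. Autom. Control*, vol. 24, no. 5, 1979.

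[7] Y.-Y. Wang, S.-J. Shi, and Z.-J. Zhang, "A descriptor-system approach to singular perturbation of linear regulators," *IEEE Trans. Autom. Control*, vol. 33, no. 4, 1988.

[8] H. Mukaidani, "A new design approach for solving linear quadratic Nash games of multiparameter singularly perturbed systems," *IEEE Trans. Circuits Syst. I*, vol. 52, no. 5, 2005.

[9] H. Xu and K. Mizukami, "Two-person two-criteria decision-making problems for descriptor systems," *J. Optim. Theory Appl.*, 1993, doi:10.1007/BF00940706.

[10] P. V. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[11] J. Engwerda, *LQ Dynamic Optimization and Differential Games*. Wiley, 2005.

[12] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, no. 1, pp. 51–60, 1964.

[13] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

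[14] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[15] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[16] D. Fudenberg, D. M. Kreps, and D. K. Levine, "On the robustness of equilibrium refinements," *J. Econ. Theory*, vol. 44, 1988.
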